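\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,mathrsfs,dsfont}

\newtheorem{Assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\fin}{\hfill$\square$}

\begin{document}

\begin{center}
{\Large\textbf{An elementary proof of the strong uniform rates for the $k$-nearest neighbors kernel estimators of density and regression function}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} We give a short, self-contained proof of the rates of strong uniform consistency stated by Bengono Mintogo, Nkou and Nkiet for multivariate $k$-nearest neighbors kernel estimators. It rests on one symmetrization and gives smaller rates. Their hypothesis $f\geqslant c_0>0$ cannot hold on all of $\R^p$, so we prove the bounds on the set where it does hold, under an entropy condition on the kernel that their proof uses implicitly. Examples show that neither adjustment can be omitted.

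\section{Introduction}

The $k$-nearest neighbors ($k$-NN) kernel estimators are kernel estimators whose bandwidth at $x$ is the distance $R_n(x)$ from $x$ to the $k$th closest observation. Their consistency was studied in \cite{devroye77,moore77} for the density and in \cite{collomb80} for the regression function. Uniform rates were given in \cite{mack83,zhang90} for the density and in \cite{kudraszow13} for functional regressors. Bengono Mintogo, Nkou and Nkiet \cite{bnn} stated the almost sure uniform rate
\begin{equation}\label{old}
\left(\frac{k_n}{n}\right)^{\frac{r+1}{p}}+\sqrt{\frac{n\log n}{k_n^2}}
\end{equation}
for a density on $\R^p$ with Lipschitz derivatives of order $r$, and similar rates for regression. Our comments on \cite{bnn} concern the preprint of August 2024.

We know of two ways to reach such rates. In \cite{bnn}, following \cite{collomb80}, $R_n(x)$ is enclosed between two deterministic radii whose ratio tends to $1$ at a prescribed speed. Monotonicity of the kernel then encloses the estimators between auxiliary ones, which are handled by Talagrand's inequality in the form given in \cite{gine01}. The other way is to insert the random bandwidth into a bound that is uniform in the bandwidth. It was proposed for data-driven bandwidths by Einmahl and Mason \cite[Remark 7]{einmahl05}, and Portier \cite{portier21} used it for unweighted $k$-NN averages. These works also rely on Talagrand's inequalities and on entropy bounds for expected suprema.

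In this paper we take the second way, without those tools. A single inequality, proved from Jensen's inequality and a union bound, controls the kernel sums at all points and all bandwidths. It also gives the order of magnitude of $R_n(x)$, which is all we need to know about this radius. There is no concentration theorem, chaining, blocking or enclosure of the estimators. The inequality is of a known kind: it is a relative deviation bound, as in \cite{haussler92} and in \cite{portier26}, where such a bound is applied to kernel density estimators uniformly in the bandwidth. Its proof combines the second sample of Vapnik and Chervonenkis \cite{vc71} with a negative offset term as in \cite{liang15}. Our contribution is the short complete argument that these ideas allow, and the examples showing how the statements of \cite{bnn} have to be read.

Section \ref{knnest} recalls the estimators. Section \ref{results} states the theorems and compares them with those of \cite{bnn}. Section \ref{proofs} contains the proofs.

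\section{The $k$-NN kernel estimators}\label{knnest}

Let $Z_i=(X_i,Y_i)$, $i\geqslant1$, be independent copies of $Z=(X,Y)\in\R^p\times\R$, where $X$ has a density $f$ and $\E|Y|<\infty$. We write $m(x)=\E(Y\mid X=x)$ for the regression function and put $g=mf$. Given integers $2\leqslant k_n\leqslant n$, let $R_n(x)$ be the $k_n$th smallest of the Euclidean distances $\|X_i-x\|$, $1\leqslant i\leqslant n$. For a Borel kernel $K:\R^p\to\R$, the estimators of $f$ and $g$ are
\[
\widehat f_n(x)=\frac{1}{nR_n(x)^p}\sum_{i=1}^nK\left(\frac{X_i-x}{R_n(x)}\right),\quad
\widehat g_n(x)=\frac{1}{nR_n(x)^p}\sum_{i=1}^nY_iK\left(\frac{X_i-x}{R_n(x)}\right).
\]
As in \cite{bnn}, $m$ is estimated with the help of numbers $b_n>0$ by
\[
\widehat m_n(x)=\frac{\widehat g_n(x)}{\max(\widehat f_n(x),b_n)}.
\]

\section{Rates of uniform consistency}\label{results}

\subsection{Assumptions}

We say that a class $\Psi$ of functions with values in $[-1,1]$ \emph{has exponent} $v>0$ if, for all $q\geqslant2$ and all points $z_1,\dots,z_q$, the set
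\[
\{(\psi(z_1),\dots,\psi(z_q)):\psi\in\Psi\}\subset\R^q
\]
is covered by at most $q^v$ closed balls of radius $1$ for the norm $\sum_i|a_i|$.

\begin{Assumption}\label{a1}
The density $f$ is bounded. We fix any $c_0>0$ and put $S=\{x\in\R^p:f(x)\geqslant c_0\}$.
\end{Assumption}

\begin{Assumption}\label{a2}
For some integer $r\geqslant1$, $f$ belongs to the class $\mathscr C(r)$ of $r$ times differentiable functions on $\R^p$ whose partial derivatives of order $r$ are Lipschitz.
\end{Assumption}

\begin{Assumption}\label{a3}
The function $g$ is bounded and belongs to $\mathscr C(r)$.
\end{Assumption}

\begin{Assumption}\label{a4}
The kernel is such that:
\begin{itemize}
\item[(i)] $G=\sup|K|<\infty$ and $\int\|u\|^{r+1}|K(u)|\,du<\infty$;
\item[(ii)] $\int T(u)K(u)\,du=T(0)$ for every polynomial $T$ of degree at most $r$;
\item[(iii)] the class $\mathcal K=\{G^{-1}K((\cdot-x)/h):x\in\R^p,\ h>0\}$ has a finite exponent.
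\end{itemize}
\end{Assumption}

\begin{Assumption}\label{a5}
$k_n/n\to0$ and $k_n/\log n\to\infty$.
\end{Assumption}

\begin{Assumption}\label{a6}
$b_n\to0$.
\end{Assumption}

\begin{Assumption}\label{a7}
There are numbers $M_n\sim\sqrt{\log n}$ such that, almost surely, $\max_{i\leqslant n}|Y_i|\leqslant M_n$ for all large $n$.
\end{Assumption}

\noindent Apart from \ref{a4}-$(iii)$, each assumption follows from the one with the same number in \cite{bnn}. Condition \ref{a4}-$(iii)$ holds when $\mathcal K$ is of VC type, that is, when its $L^2(Q)$ covering numbers at radius $\varepsilon\in(0,1)$ are at most $A\varepsilon^{-\nu}$ for all probability measures $Q$: take $Q$ uniform on $z_1,\dots,z_q$ and $\varepsilon=1/q$. The VC property is not listed in \cite{bnn}, but it is a hypothesis of Proposition 2.2 of \cite{gine01}, on which the proof given there rests. It holds whenever $K$ is a function of bounded variation composed with a polynomial (see \cite{nolan87} and \cite[Section 1]{einmahl05}). This covers all the radial kernels allowed in \cite{bnn}, and all the kernels allowed there when $p=1$.

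We drop the symmetry of $K$ and the condition $K(au)\geqslant K(u)$, $0\leqslant a\leqslant1$, both required in \cite{bnn}. Under the latter, a negative value of $K$ persists along its ray, so integrability forces $K\geqslant0$ almost everywhere, and $(ii)$ then forces $r=1$. Without it, every order $r$ is possible.

\subsection{Main results}

We begin with the density.

\begin{thm}\label{t1}
Under Assumptions \ref{a1}, \ref{a2}, \ref{a4} and \ref{a5},
\[
\sup_{x\in S}\left|\widehat f_n(x)-f(x)\right|
=O_{a.s.}\left(\left(\frac{k_n}{n}\right)^{\frac{r+1}{p}}+\sqrt{\frac{\log n}{k_n}}\right).
\]
\end{thm}

\noindent The next two theorems concern the numerator of $\widehat m_n$ and $\widehat m_n$ itself.

\begin{thm}\label{t2}
Under Assumptions \ref{a1} to \ref{a5} and \ref{a7},
\[
\sup_{x\in S}\left|\widehat g_n(x)-g(x)\right|
=O_{a.s.}\left(\left(\frac{k_n}{n}\right)^{\frac{r+1}{p}}+M_n\sqrt{\frac{\log n}{k_n}}\right).
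\]
Here Assumption \ref{a2} may be replaced by the condition that $f\geqslant c_0/2$ at all points within some fixed positive distance of $S$.
\end{thm}

\begin{thm}\label{t3}
Under Assumptions \ref{a1} to \ref{a7},
\[
\sup_{x\in S}\left|\widehat m_n(x)-m(x)\right|
=O_{a.s.}\left(\left(\frac{k_n}{n}\right)^{\frac{r+1}{p}}+M_n\sqrt{\frac{\log n}{k_n}}\right).
\]
\end{thm}

\begin{remark}\upshape
Assumption 1 of \cite{bnn} says that $f$ is bounded and $S=\R^p$. With this $S$, the three bounds above imply those of Theorems 1--3 of \cite{bnn}: in each case the second term is smaller by the factor $\sqrt{k_n/n}$ (compare \eqref{old}), and the additional term $b_n$ of their Theorem 3 has disappeared. However, $S=\R^p$ contradicts $\int f=1$. Taken literally, the theorems of \cite{bnn} are therefore vacuously true, with or without \ref{a4}-$(iii)$. The next two remarks explain the form in which we give them content.
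\end{remark}

\begin{remark}\upshape
One cannot delete the lower bound on $f$ and keep the supremum over $\R^p$. Let $r=1$, let $K$ be the standard Gaussian kernel, and let $f$ be smooth with compact support. For $x$ outside the support, all the distances $\|X_i-x\|$, and thus $R_n(x)$, lie almost surely in a fixed interval $[d,D]$ with $d>0$. Hence $\widehat f_n(x)\geqslant(2\pi D^2)^{-p/2}e^{-D^2/(2d^2)}$ for every $n$, whereas $f(x)=0$.
\end{remark}

\begin{remark}\upshape
Nor can \ref{a4}-$(iii)$ be deleted, even if all the kernel conditions of \cite{bnn} are kept. Let $p=2$, $r=1$, let $X$ be standard Gaussian and $c_0<1/(2\pi)$. Choose a symmetric dense $G_\delta$ subset $\Gamma$ of the unit circle with length zero. Put $K=1/\pi$ on the closed unit disc and on the segments $[0,2e]$, $e\in\Gamma$, and $K=0$ elsewhere. This kernel is symmetric, nonincreasing along rays, and almost everywhere equal to the uniform density on the unit disc, so it satisfies Assumption 4 of \cite{bnn}. By Baire's theorem, for every sample sequence there is $x\in S$ such that $(X_i-x)/\|X_i-x\|\in\Gamma$ for all $i$. At this point, $\widehat f_n(x)$ is four times the estimator whose kernel is the uniform density on the closed disc of radius $2$. Theorem \ref{t1} applies to that kernel, so almost surely $\widehat f_n(x)\to4f(x)$, and uniform consistency on $S$ fails.
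\end{remark}

\section{Proofs of the theorems}\label{proofs}

We put
\[
h_n=(k_n/n)^{1/p},\qquad\lambda_n=\sqrt{(\log n)/k_n};
\]
both tend to $0$ by Assumption \ref{a5}. The letter $C$ denotes nonrandom constants that do not depend on $n$, $x$ or $h$. ``Eventually'' means almost surely for all $n$ beyond a random index, which does not depend on $x$, $h$ or $\psi$. Every class used below is indexed by $(x,h)$ and is jointly Borel in the index and the argument, so the suprema are measurable for the completed probability measures.

\subsection{Preliminary results}

\begin{lem}\label{dev}
Let $\Psi_n$, $n\geqslant2$, be such classes, with a common exponent $v$. Eventually, for all $\psi\in\Psi_n$,
\[
\left|\sum_{i=1}^n\psi(Z_i)-n\E\psi(Z)\right|\leqslant4\lambda_n\Big(n\E|\psi(Z)|+(v+2)k_n\Big).
\]
\end{lem}

\noindent\textbf{Proof.} Suppose first that the functions take values in $[0,1]$, and let $n$ be so large that $\lambda=\lambda_n\leqslant1/2$. Let $(Z_i')$ be an independent copy of $(Z_i)$, and put
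\[
s_\psi=\sum_{i=1}^n\psi(Z_i),\qquad s'_\psi=\sum_{i=1}^n\psi(Z_i'),\qquad\mu_\psi=n\E\psi(Z).
\]
The function $F(s,t)=\exp\{\lambda|s-t|-\lambda^2(s+t)\}$ is convex in $t$, and exchanging $Z_i$ with $Z_i'$ does not change the law of the two samples. By Jensen's inequality and this symmetry,
\begin{equation}\label{sym}
\E\sup_\psi F(s_\psi,\mu_\psi)\leqslant\E\sup_\psi F(s_\psi,s'_\psi)=\E\sup_\psi e^{\Phi(a,a')},
\end{equation}
where $a_i=\psi(Z_i)$, $a_i'=\psi(Z_i')$,
\[
\Phi(a,a')=\lambda\left|\sum_{i=1}^n\epsilon_i(a_i-a_i')\right|-\lambda^2\sum_{i=1}^n(a_i+a_i'),
\]
and the $\epsilon_i$ are independent uniform signs, independent of the samples. For a fixed $(a,a')\in[0,1]^{2n}$, the inequalities $e^{|t|}\leqslant e^t+e^{-t}$, $\cosh t\leqslant e^{t^2}$ and $(a_i-a_i')^2\leqslant a_i+a_i'$ give
\[
\E\,e^{\Phi(a,a')}\leqslant2\prod_{i=1}^n\cosh\big(\lambda(a_i-a_i')\big)\,e^{-\lambda^2(a_i+a_i')}\leqslant2.
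\]
Given the two samples, the vectors $(a,a')$ in \eqref{sym} are covered by at most $(2n)^v$ balls of radius $1$, whose centers can be moved into $[0,1]^{2n}$ by truncating their coordinates. Passing from a vector to its center changes $\Phi$ by at most $\lambda+\lambda^2\leqslant1$. Summing over the centers, we see that \eqref{sym} is at most $2e(2n)^v$.

By Markov's inequality and the Borel--Cantelli lemma, eventually $F(s_\psi,\mu_\psi)\leqslant n^{v+2}$ for all $\psi$. Since $\log n=\lambda^2k_n$, this reads
\[
|s_\psi-\mu_\psi|\leqslant\lambda(s_\psi+\mu_\psi)+(v+2)\lambda k_n.
\]
Now $\lambda(s_\psi+\mu_\psi)\leqslant\frac12|s_\psi-\mu_\psi|+2\lambda\mu_\psi$, so $|s_\psi-\mu_\psi|\leqslant4\lambda\mu_\psi+2(v+2)\lambda k_n$. In the general case, add these bounds for the positive and the negative parts of the functions. These form classes of exponent $v$, because $t\mapsto\max(\pm t,0)$ is $1$-Lipschitz.\fin

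\bigskip

\noindent The second lemma is the usual bound on the bias.

\begin{lem}\label{bias}
Under Assumption \ref{a4}, a bounded $\varphi\in\mathscr C(r)$ is Lipschitz and satisfies, for all $x\in\R^p$ and $h>0$,
\[
\left|\frac1{h^p}\int K\left(\frac{t-x}{h}\right)\varphi(t)\,dt-\varphi(x)\right|\leqslant Ch^{r+1}.
\]
\end{lem}

\noindent\textbf{Proof.} The Taylor polynomial $T_x$ of degree $r$ at $x$ satisfies $|\varphi(x+u)-T_x(u)|\leqslant C\|u\|^{r+1}$. By \ref{a4}-$(ii)$, the difference to be bounded equals $\int K(u)\{\varphi(x+hu)-T_x(hu)\}\,du$, and \ref{a4}-$(i)$ gives the inequality. Moreover, the polynomials $T_x$ are bounded on the unit ball uniformly in $x$. So are their coefficients, by equivalence of norms, and thus $\nabla\varphi$ is bounded.\fin

\subsection{Proof of Theorem \ref{t1}}

We first find the order of $R_n(x)$. Closed cubes with sides parallel to the axes cut out at most $(q+1)^{2p}\leqslant q^{4p}$ subsets of $q$ points, since each of the $2p$ faces has at most $q+1$ positions relative to the points. Lemma \ref{dev} therefore applies to their indicators. Eventually, for every cube, the number $N$ of points $X_1,\dots,X_n$ in it and its mean $\mu$ satisfy
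\[
|N-\mu|\leqslant(\mu+k_n)/4.
\]
Let $x\in S$. The cube with center $x$ and side $(2\|f\|_\infty)^{-1/p}h_n$ has $\mu\leqslant k_n/2$, hence $N<k_n$. On the cube with center $x$ and side $(4/c_0)^{1/p}h_n$ we have $f\geqslant c_0/2$ for large $n$, uniformly in $x$, because $f$ is Lipschitz. This cube has $\mu\geqslant2k_n$, hence $N\geqslant k_n$. Comparing with the ball inscribed in the first cube and the ball circumscribed about the second, we get, eventually,
\begin{equation}\label{radius}
C^{-1}h_n\leqslant R_n(x)\leqslant Ch_n\qquad\text{for all }x\in S.
\end{equation}

Next, apply Lemma \ref{dev} to $\mathcal K$ and Lemma \ref{bias} to $f$. Since $\E|K((X-x)/h)|\leqslant h^p\|f\|_\infty\int|K|$, eventually, for all $x\in\R^p$ and all $h>0$,
\begin{equation}\label{allh}
\left|\frac1{nh^p}\sum_{i=1}^nK\left(\frac{X_i-x}{h}\right)-f(x)\right|
\leqslant C\lambda_n\left(1+\frac{k_n}{nh^p}\right)+Ch^{r+1}.
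\end{equation}
As this holds for all $h$ simultaneously, we may take $h=R_n(x)$. By \eqref{radius}, the right side is then at most $C(\lambda_n+h_n^{r+1})$ on $S$.\fin

\subsection{Proof of Theorem \ref{t2}}

The proof of \eqref{radius} used Assumption \ref{a2} only to get $f\geqslant c_0/2$ near $S$, so \eqref{radius} holds under either hypothesis of the theorem. The only new step is to truncate $Y$, which we do at $\tau_n=2\sqrt{\log n}$.

The events $\{|Y_n|>M_n\}$ are independent and almost surely only finitely many occur, so their probabilities are summable. Since $M_n^2\leqslant2\log n$ for large $n$, we get $\sum_nP(e^{Y^2/2}>n)<\infty$, that is, $\E e^{Y^2/2}<\infty$. Using $|y|\leqslant e^{y^2/4}$, we deduce
\begin{equation}\label{tail}
\E\left(|Y|\ind_{\{|Y|>\tau_n\}}\right)\leqslant e^{-\tau_n^2/4}\,\E e^{Y^2/2}=C/n.
\end{equation}

Multiplying all the functions of $\mathcal K$ by $\tau_n^{-1}y\ind_{\{|y|\leqslant\tau_n\}}\in[-1,1]$ does not increase distances, so it preserves the exponent. Apply Lemma \ref{dev} to the resulting classes, remove the truncation from the expectation by \eqref{tail}, and apply Lemma \ref{bias} to $g$, noting that $\E[YK((X-x)/h)]=\int K((t-x)/h)g(t)\,dt$. Eventually $\max_{i\leqslant n}|Y_i|\leqslant M_n\leqslant\tau_n$, so the truncation does not affect the sample, and for all $x\in\R^p$ and $h>0$,
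\[
\left|\frac1{nh^p}\sum_{i=1}^nY_iK\left(\frac{X_i-x}{h}\right)-g(x)\right|
\leqslant C\tau_n\lambda_n\left(1+\frac{k_n}{nh^p}\right)+\frac{C}{nh^p}+Ch^{r+1}.
\]
Take $h=R_n(x)$. By \eqref{radius}, and since $\tau_n\sim2M_n$ and $1/k_n\leqslant\lambda_n$, the right side is at most $C(M_n\lambda_n+h_n^{r+1})$ on $S$.\fin

\subsection{Proof of Theorem \ref{t3}}

By Theorem \ref{t1} and Assumption \ref{a6}, eventually $\widehat f_n\geqslant c_0/2\geqslant b_n$ on $S$. On this set we then have $\widehat m_n=\widehat g_n/\widehat f_n$ and
\[
|\widehat m_n-m|=\frac{|(\widehat g_n-g)-m(\widehat f_n-f)|}{\widehat f_n}
\leqslant\frac2{c_0}\left(|\widehat g_n-g|+\frac{\|g\|_\infty}{c_0}\,|\widehat f_n-f|\right).
\]
Theorems \ref{t1} and \ref{t2} give the result.\fin

\end{document}
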